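# Comb Patrols: Maximizing Pristine Forest Area Against Competing Extractors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A manager who cannot keep villagers out of a forest can still use patrols to influence where they go. In the standard Stackelberg model of this problem, the forest is circular, villagers gather along straight walks toward its center, and patrols are rotationally symmetric. The best such patrol is a band. We allow arbitrary patrols and arbitrary walks, and we let the villagers compete: gathering costs more where more of them gather.

For a circular forest with a fixed penalty for capture and moderate crowding costs, we determine the optimal pristine area exactly, for every positive budget. A band is optimal up to an explicit threshold. Between this threshold and the cost of complete deterrence, every symmetric patrol is suboptimal. The optimum is then approached by *combs*, in which many patrolled teeth run from a band out to the perimeter. For confiscation penalties, and for smooth convex forests that are not too sharply curved, we prove that combs are asymptotically optimal as the crowding cost and the budget tend to zero in proportion.

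## Categories and Subject Descriptors

I.2.11 [**Distributed Artificial Intelligence**]: Multiagent systems

## General Terms

Algorithms, Economics, Theory

## Keywords

forest protection, Stackelberg game, congestion, symmetry breaking

## 1. INTRODUCTION

Many protected forests are surrounded by people who depend on them for fuel and income, and few have enough guards to prevent all extraction. The practical question is how much of the forest a limited patrol effort can keep untouched. Because villagers learn where the guards tend to be, this is a Stackelberg game. The leader announces a patrol density, and each follower picks the trip that pays him best.

A patrol can make a trip shorter, or it can move the trip sideways onto ground that others already use. The existing optimal allocations exploit only the first effect. The second has a natural limit, since villagers dislike gathering in one another's tracks. We find the best combination of the two.

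**Background.** Albers [1] introduced the circular forest model. Johnson, Fang, Tambe and Albers [7] showed that a band minimizes trespass distance among symmetric patrols, and computed it by binary search. With straight walks and symmetric patrols, this also maximizes pristine area. The restriction to symmetric patrols has been regarded as harmless on a circular forest [6, Section 2].

Arnold et al. [2] and Cartee and Vladimirsky [6] compute the extractors' response to a given patrol on general terrain. The former compare hand-designed patrols, including an asymmetric one that beats bands in an irregular park. Neither paper determines an optimal patrol over all densities. Both replace gathering along the walk by extraction at a single point, and [6] observes that gathering along freely chosen walks would bring the extractors into competition. Sterner, Robinson and Albers [11] study spatial competition among extractors numerically.

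We model competition by a continuous Wardrop equilibrium, in the spirit of Carlier, Jimenez and Santambrogio [5]. Fine mixtures of two kinds of region are familiar in optimal design. The square-root trade-off in (2) below has the form found by Kohn and Strang [8], and Buttazzo, Carlier and Guarino Lo Bianco [4] find such mixtures in the design of low-congestion regions. Our leader cannot close any ground, however. She must pay for enough patrolling that self-interested villagers choose to avoid it.

**Contributions.** Our main result, Theorem 1, solves the game on a circular forest with a fixed penalty, provided crowding is not too strong. The optimum is over all integrable patrol densities and all their equilibria. It is given by an explicit formula and is found by one binary search. The theorem also identifies the exact budget at which bands stop being optimal.

The main difficulty is the lower bound, since an arbitrary patrol can bend and merge routes on every scale. We use Crofton's formulas for random chords to divide the cost of any patrol among the villagers. This reduces the problem to an inequality about a single route.

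Theorem 2 treats the confiscation penalty of [1, 7], on smooth convex forests satisfying a curvature bound, in the limit of weak crowding and proportionally small budgets. It implies that symmetric patrols can lose arbitrarily many times the optimal area, even on a circular forest.

## 2. PROBLEM SETTING

The forest $F$ is a compact convex region with a smooth perimeter, whose curvature at $p$ is $k(p)>0$. The main case is the unit disk. Villagers are distributed on the perimeter according to arc length $dp$. The *depth* $z(x)$ of a point is its distance from the perimeter.

As in [7], a straight trip to depth $d$ has benefit $B(d)$ and cost $C(d)$. These functions are smooth and vanish at 0, and $B$ is increasing. Put $N=B-C$. The net marginal benefit $n=N'$ is strictly decreasing and vanishes at a depth $d_n>0$. We assume throughout that $d_n\max k<1$. On the disk, this says that the natural core has positive radius $r_n=1-d_n$.

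**Notation.** By Blaschke's rolling theorem [10], a disk of radius $d_n$ rolls freely inside $F$. The *collar* $\{z\le d_n\}$ therefore has normal coordinates $(p,z)$, with metric $dz^2+j^2dp^2$, where $j=1-k(p)z$. On the disk, $j$ is the radius $r=1-z$. The symbol $\iint$ denotes integration over the collar against $dp\,dz$. We write
$$n_+=\max(n,0),\qquad \bar N(z)=N(\min(z,d_n)),\qquad \beta(d)=\int_d^{d_n}(1-z)\,n(z)\,dz .$$

A *route* is a unit-speed curve $\gamma:[0,\ell]\to F$ starting at the villager's home. He retraces it while gathering. Its final depth is $d$, and its *detour* is $\delta=\ell-d\ge0$. Cutting a route short never increases its detour. Staying home is the route of length 0. We write $f(\gamma)=\int_\gamma f\,ds$.

### 2.1 Penalties and competition

A *patrol* is a Borel function $\phi\ge0$ with finite cost $\int_F\phi$. Given a patrol and a traffic density $\rho$, a route pays
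$$U(\gamma)=N(d)-\tau\delta-\kappa\rho(\gamma)-S(d)\,\phi(\gamma).\tag{1}$$
Here $\tau>0$ is the cost of a unit of detour, $\kappa>0$ measures crowding, and $S(d)$ is the loss on capture. Detection probabilities add along the route, as in [7]. We consider two penalties:

- **Fixed penalty:** $S\equiv1$, representing a fine or the loss of a standard load.
- **Confiscation:** $S=B$.

With confiscation, straight routes and the crowding term removed, (1) is the payoff of [7].

DEFINITION 1. *An equilibrium of $\phi$ is a measure $Q$ on routes, with starting points distributed as $dp$, and a Borel function $\rho\ge0$, such that:*

1. *$\int f(\gamma)\,dQ=\int_F f\rho$ for every Borel $f\ge0$;*
2. *$Q$-almost every route maximizes (1) among routes with the same start.*

*Its loss $A$ is the area of $\{\rho>0\}$, and the rest of the forest is pristine. $OPT(E)$ is the infimum of the loss over all patrols of cost at most $E$ and all their equilibria.*

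Best responses have $U\ge0$. Their lengths are therefore bounded independently of $\phi$ and $\kappa$, and $\rho$ is square integrable. Condition 1 shows that almost every route spends zero time in $\{\rho=0\}$, and that $\int (f/\rho)(\gamma)\,dQ=\int_{\{\rho>0\}}f$. Functions defined below by infima over curves have analytic sublevel sets, so they are measurable for the completed measures.

The following standard argument from traffic theory (compare [3]) shows that tie-breaking plays no role.

LEMMA 1. *All equilibria of a patrol have the same density almost everywhere.*

PROOF. Let $(Q,\rho)$ and $(Q',\rho')$ be equilibria, and let $W$ be (1) without its crowding term. Comparing routes from the same home gives
$$\int W\,dQ-\kappa\int\rho^2\ \ge\ \int W\,dQ'-\kappa\int\rho\rho'.$$
Adding the same inequality with the roles exchanged gives $\int(\rho-\rho')^2\le0$. $\square$

## 3. PATROL ALLOCATIONS

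Two kinds of allocation on the disk come from earlier work:

- **Symmetric:** The density depends only on depth. This includes the homogeneous, boundary and ring patrols of [1, 7].
- **Band:** A symmetric patrol that just removes the incentive to pass some depth $d$. With a fixed penalty, its density is $n_+(z)$ for $z>d$ and its cost is $2\pi\beta(d)$.

Thus, with a fixed penalty, the budget $E_{\max}=2\pi\beta(0)$ protects the whole disk.

PROPOSITION 1. *In any equilibrium of a symmetric patrol of cost $E$ on the disk, the lost region is an annulus $\{z<\bar d\}$, up to a null set, and*
$$N(d_n)-N(\bar d)\le \frac{S(d_n)E}{2\pi r_n}.$$
*With a fixed penalty, also $E\ge2\pi\beta(\bar d)$.*

PROOF. By Lemma 1, $\rho$ agrees almost everywhere with a function of depth. So from almost every home, the straight trip to depth $z$ has the same payoff $f(z)$, which is continuous for $z<1$. A route crosses every depth below $d$, so almost every used route has $U\le f(d)-\tau\delta$. Hence it is straight and ends at a maximizer of $f$, which lies in $[0,d_n]$.

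Let $\bar d$ be the essential supremum of the final depths. Then $\bar d$ maximizes $f$, and the lost region is $\{z<\bar d\}$. Put $\Phi(z)=\int_0^z\phi$. The first bound follows from $f(d_n)\le f(\bar d)$ and $\Phi(d_n)\le E/(2\pi r_n)$. With a fixed penalty, we have $\Phi(z)-\Phi(\bar d)\ge\bar N(z)-N(\bar d)$ for $z\ge\bar d$. Integrating over $[\bar d,1]$ gives the second bound. $\square$

We will do better with a third kind of allocation:

- **Comb:** A band, together with patrolled teeth reaching toward the perimeter. The corridors between the teeth are almost unpatrolled.

Suppose the corridors occupy a fraction $\theta$ of the circle of radius $r$. Crowding in them costs $\kappa/(r\theta)$ per step, so the teeth need that much patrol density to remain empty. Per villager and per unit of depth, the leader spends $\kappa(1/\theta-1)$ and loses area $r\theta$. If she values area at a price $\lambda$, the best fraction and the resulting total charge are
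$$\theta_\lambda(r)=\min\Big\{1,\sqrt{\tfrac{\kappa}{\lambda r}}\Big\},\qquad
g(r)=\begin{cases}\lambda r,&\lambda r\le\kappa,\\ 2\sqrt{\kappa\lambda r}-\kappa,&\lambda r\ge\kappa.\end{cases}\tag{2}$$
Extending the band over the same depth would instead cost $r\,n(z)$.

Assume $\kappa<n(0)$, and let $0<\lambda<\lambda_{\max}=(n(0)+\kappa)^2/(4\kappa)$. Since $g(r)/r$ is nondecreasing in depth, there is a unique $d_\lambda\in(0,d_n)$ at which $g(r)=rn(z)$. Define
$$E_\lambda=2\pi\kappa\int_0^{d_\lambda}\Big(\frac1{\theta_\lambda}-1\Big)dz+2\pi\beta(d_\lambda),\qquad A_\lambda=2\pi\int_0^{d_\lambda}r\,\theta_\lambda\,dz.\tag{3}$$
Then
$$E_\lambda+\lambda A_\lambda=2\pi\int_0^{d_n}\min\{g(r),rn(z)\}\,dz.\tag{4}$$
We will also use
$$h(r)=\max\{\kappa,g(r)\}=2\sqrt{\kappa r\max(\lambda,\kappa/r)}-\kappa=g(r)+(\kappa-\lambda r)_+.\tag{5}$$

---
**Algorithm 1** Finding the comb's shape $(n,\kappa,E,\epsilon)$

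1. $(d_1,d_2)\leftarrow(0,d_n)$
2. **while** $d_2-d_1>\epsilon$ or $d_2=d_n$ **do**
3. $\quad d\leftarrow(d_1+d_2)/2$, $\ r\leftarrow1-d$
4. $\quad\lambda\leftarrow n(d)$ **if** $rn(d)\le\kappa$, **else** $\lambda\leftarrow(rn(d)+\kappa)^2/(4\kappa r)$
5. $\quad(d_2,\theta)\leftarrow(d,\theta_\lambda)$ **if** $E_\lambda<E$, **else** $d_1\leftarrow d$
6. **return** band depth $d_2$ and corridor fraction $\theta$

---

So far (3) is only a candidate solution. Lemmas 2 and 3 bound the cost of an arbitrary patrol, and Lemma 4 constructs the combs.

Let $dL$ be the usual measure on lines, with direction in $[0,\pi)$ and offset in $\mathbb R$. We use two forms of Crofton's formula [9]. The lines meeting a convex body have measure equal to its perimeter. Also, the sum of a function over the two ends of a chord of $F$, integrated against $dL$, is twice its integral over $\partial F$.

LEMMA 2. *Let $m\ge0$ be Borel and integrable on $F$. Let $V$ be bounded, with analytic sublevel sets, and suppose $|V(x)-V(y)|\le m([x,y])$ for every segment in $F$. Then*
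$$\int_F m\ \ge\ \int_{\partial F}V\,dp-\int_{L\cap F\ne\emptyset}\inf_{L\cap F}V\ dL.$$

PROOF. In each direction, $V$ is absolutely continuous on almost every closed chord, with derivative bounded by $m$. Hence $V\in W^{1,1}$ and $|\nabla V|\le m$ almost everywhere. Since $|\cos|$ has integral 2 over $[0,\pi]$, the variation of $V$ along a chord has $dL$-integral $2\int_F|\nabla V|$. On a chord with ends $x,y$, this variation is at least $V(x)+V(y)-2\inf V$. Integrate and apply Crofton's formula. $\square$

Given a field $\psi\ge0$, call $N(d)-\tau\delta-\psi(\gamma)$ the *$\psi$-payoff* of a route. Let $u(p)$ be its supremum over routes from $p$. The *regret* $\operatorname{reg}(\gamma)$ is $u(p)$ minus the $\psi$-payoff of $\gamma$.

LEMMA 3. *Let $\psi\ge0$ be Borel and integrable, and let $0<D\le d_n$. There is a function $J$ on the perimeter such that*
$$\int_F\psi\ \ge\ \int J\,dp+\int_{\{z>D\}}n_+\,dx,$$
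*and $J(p)\ge I(\gamma)-\operatorname{reg}(\gamma)$ for every route $\gamma$ from $p$ with $\psi(\gamma)<\infty$. Here, writing $k=k(p)$ and $D'=\min(d,D)$,*
$$I(\gamma)=\int_0^\ell\big(1-k\min(s,D')\big)\psi(\gamma(s))\,ds+(1-kD')\big(\tau\delta-N(d)+N(D')\big)+\int_{D'}^D(1-kz)\,n\,dz.$$

PROOF. Put $m=\tau+\psi$ and $G(z)=\bar N(z)+\tau z$. Let $V(x)$ be the infimum of $m(\gamma)-G(\text{final depth})$ over curves in $F$ starting at $x$. This function satisfies the hypotheses of Lemma 2, and $V(x)\le-G(z(x))$. Since a route can be cut when it reaches depth $d_n$, we have $V(p)=-u(p)$ on the perimeter.

Let $F_t=\{z\ge t\}$. For $t\le D$, let $L(p,t)$ be the line through $(p,t)$ parallel to the tangent at $p$. It supports $F_t$. The lines that meet $F$ and miss $F_D$ are exactly the $L(p,t)$ with $t<D$, and on them $dL=k\,dp\,dt$. Define
$$a_p(t)=V(p)-\inf_{L(p,t)\cap F}V-\tau t .$$

On a line meeting $F_D$, the quantity $-\inf V$ is at least $G$ of the line's greatest depth. By Crofton's formula and the coarea formula, these lines contribute at least
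$$G(D)\operatorname{Per}(F_D)+\int_D^{\max z}G'(t)\operatorname{Per}(F_t)\,dt=G(D)\int(1-kD)\,dp+\int_{F_D}(\tau+n_+).$$
Substitute this in Lemma 2. The terms containing $\tau$ cancel, because $F\setminus F_D$ has area $\int(D-kD^2/2)\,dp$. We obtain the first assertion with
$$J(p)=(1-kD)\big(N(D)-u(p)\big)+k\int_0^Da_p(t)\,dt.$$

Now fix a route $\gamma$ from $p$. If $t\le D'$, the route ends in $F_t$, so it meets $L(p,t)$ at some time $s\ge t$. Using the remainder of the route in the definition of $V$ gives
$$V(\gamma(s))\le V(p)+\operatorname{reg}(\gamma)-m(\gamma|_{[0,s]}).$$
Thus $a_p(t)\ge\psi(\gamma|_{[0,t]})-\operatorname{reg}(\gamma)$. For $D'<t\le D$, the line contains a point of depth $t$, so $a_p(t)\ge N(t)-u(p)$. Integrating these two bounds yields
$$J(p)\ge(1-kD')\big(N(D')-u(p)\big)+\int_{D'}^D(1-kz)n\,dz+k\int_0^{D'}(D'-s)\psi(\gamma(s))\,ds-kD'\operatorname{reg}(\gamma).$$
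Finally, substitute $u(p)=N(d)-\tau\delta-\psi(\gamma)+\operatorname{reg}(\gamma)$. $\square$

Call a smooth function $\theta(p,z)$ on the collar a *profile* if:

- $\theta(p,0)=1$ and $\theta_z(p,0)<0$;
- $0<\theta<1$ for $z>0$;
- $\theta_z=0$ for $z\ge z_\theta$, for some $z_\theta<d_n$.

LEMMA 4. *Fix a profile $\theta$ and $\epsilon>0$, and put $\sigma=(1+\epsilon)\kappa/(j\theta)$. Suppose $z_\theta<D<d_n$ and $\sigma<n$ on $\{z\le D\}$. Consider either of the following limits:*

*(a) $F$ is the disk, $\theta$ depends only on $z$, $\kappa$ and $D$ are fixed, and $M\to\infty$;*

*(b) $\kappa\to0$, $D\to d_n$, and $M=\lceil\kappa^{-3/4}\rceil$.*

*Eventually there are a bounded Borel field $\psi$ and routes $\gamma_p$, one from each home to depth $D$, with these properties.*

1. *$\psi=(1+o(1))\sigma$ uniformly for $z<D$, and $\psi=n_+$ for $z>D$. At depth $D$ it takes the larger one-sided value.*
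2. *The routes fill $M$ corridors of total area $\iint_{z<D}j\theta+o(1)$. On them, the traffic density is uniformly $\rho=(1+o(1))/(j\theta)$.*
3. *Each $\gamma_p$ has zero regret, even if prolonged along the inward normal to any depth at most $d_n$. A route ending at $(p',d)$, with $z_\theta\le d\le D$, has regret at least $\int_d^D(n(z)-\sigma(p',z))\,dz$.*

*Consequently $\phi=\psi-\kappa\rho$ is a patrol, and these routes form an equilibrium of it under the fixed penalty. Its cost is at most*
$$\kappa\iint_{z<D}\Big(\frac{1+\epsilon}{\theta}-1\Big)+\int_{\{z>D\}}n_+\,dx+o(\kappa).\tag{6}$$

PROOF. Divide the perimeter into $M$ arcs of length $2\eta$, with midpoints $p_i$. On arc $i$, write $p=p_i+\eta\xi$ with $|\xi|\le1$. In both limits, $\eta^2=o(\kappa)$. With $G$ as in Lemma 3, set $v=G(z)$ for $z\ge D$. For $z\le D$, set
$$v=G(D)-\int_z^D(\tau+\sigma)\,dt+\tfrac12\eta^2a\,\xi^2,\qquad a=j^2(\tau+\sigma)\frac{\theta_z}{\theta}.$$
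The pieces agree where they meet, so $v$ is Lipschitz.

Put $\psi=|\nabla v|-\tau$ for $z<D$ and $\psi=n_+$ for $z>D$, taking the largest one-sided value on the seams. Along any curve $\gamma$, the function $v$ then increases by at most $(\tau+\psi)(\gamma)$. The derivative $\sigma_p$ vanishes in case (a), and it is $O(\kappa)=o(\eta)$ in $C^1$ in case (b). Therefore $v_p=O(\eta)$ and $v_z=\tau+\sigma+O(\eta^2)$. This gives $\psi=\sigma+O(\eta^2)$ for $z<D$, proving property 1.

Let $\gamma_p$ follow the gradient of $v$. Over arc $i$, its equation is
$$\frac{d\xi}{dz}=\frac{a\xi+\frac12\eta a_p\xi^2-\eta^{-1}\int_z^D\sigma_p\,dt}{j^2\big(\tau+\sigma+\frac12\eta^2a_z\xi^2\big)}=\frac{\theta_z}{\theta}(p_i,z)\,\xi+o(1).$$
Extend this formula to $|\xi|\le2$. The error and its $\xi$-derivative tend to zero uniformly. Hence the flow map $\xi_0\mapsto\xi(z)$ differs from $\xi_0\mapsto\theta(p_i,z)\xi_0$ by $o(1)$ in $C^1$, uniformly in $i$ and $z$.

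The routes stay in $|\xi|<1$ for $z>0$. Indeed, up to some fixed small depth the field points strictly inward at $\xi=\pm1$, and beyond that depth $\theta$ is bounded away from 1. Their density is $(ds/dz)/(j\,\partial\xi/\partial\xi_0)$, and $ds/dz\to1$. Property 2 follows.

For $z\le D$,
$$v-G(z)=\int_z^D(n-\sigma)\,dt+\tfrac12\eta^2a\,\xi^2.$$
The last term vanishes for $z\ge z_\theta$. For $z\le z_\theta$, the integral is bounded below by a positive constant. So eventually $v\ge G(z)$ everywhere. A route from $p$ to $x$ has $\psi$-payoff at most
$$G(d)-(\tau+\psi)(\gamma)\le v(p)-\big(v(x)-G(d)\big).$$
The routes $\gamma_p$ and their prolongations attain $v(p)$. This proves property 3.

Finally, properties 1 and 2 give $\psi\ge\kappa\rho$. Every route has length at least $D$, which gives (6). $\square$

THEOREM 1. *Let $F$ be the unit disk, let the penalty be fixed, and suppose*
$$\kappa<n(0),\qquad \kappa\big(\ln(1/r_n)-1\big)\le\tau r_n.\tag{H}$$

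*(a) The map $\lambda\mapsto E_\lambda$ is an increasing bijection from $(0,\lambda_{\max})$ to $(0,E_{\max})$, and*
$$OPT(E_\lambda)=A_\lambda.$$
*Combs within budget come arbitrarily close to this loss.*

*(b) Let $E_c=2\pi\beta(n^{-1}(\kappa))$. If $0<E\le E_c$, a band attains $OPT(E)$. If $E_c<E<E_{\max}$, the infimum of the loss over symmetric patrols within budget is strictly greater than $OPT(E)$.*

The second part of (H) holds automatically when $r_n\ge1/e$. Note that the optimal loss does not depend on $\tau$.

PROOF. Fix $\lambda$. Let $d_0$ be the depth at which $rn(z)=\kappa$, and put
$$D=\min(d_\lambda,d_0),\qquad R=1-D,\qquad \Lambda(z)=\max\{\lambda,\min(\kappa/r,\,n(z))\}.$$
There are two cases.

- *Case I:* $\lambda(1-d_0)\ge\kappa$. Then $D=d_\lambda$ and $\Lambda\equiv\lambda$.
- *Case II:* $\lambda(1-d_0)<\kappa$. Then $D=d_0<d_\lambda$. Beyond $D$, we have $\Lambda=\max(\lambda,n)$ and $g=\lambda r$.

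In both cases, $\Lambda=\max(\lambda,\kappa/r)$ on $[0,D]$, and $h(r)<rn(z)$ on $[0,D)$. By (4) and (5),
$$2\pi\int_0^Dh\,dz+2\pi\beta(D)-\int_F(\Lambda-\lambda)=E_\lambda+\lambda A_\lambda.\tag{7}$$
We will use the elementary inequality $2\sqrt x-1\ge1+\ln x$, and the following consequence of (H):
$$\kappa(1+\ln x)+\tau x\ge0\qquad(r_n\le x\le1).\tag{8}$$

*Step 1: reduction to one route.* Take any patrol and equilibrium, with loss $A$. We claim that
$$\int_F\phi+\lambda A\ \ge\ E_\lambda+\lambda A_\lambda.\tag{9}$$
Apply Lemma 3 with $\psi=\phi+\kappa\rho$. Almost every route has zero regret. Moreover,
$$\int_F\rho=\int\ell\,dQ,\qquad \lambda A+\int_F(\Lambda-\lambda)\ge\int_{\{\rho>0\}}\Lambda=\int(\Lambda/\rho)(\gamma)\,dQ.$$
By (7), it suffices to prove, for almost every route, that
$$Y:=I(\gamma)+\int_\gamma(\Lambda/\rho-\kappa)\,ds\ \ge\ \int_0^Dh\,dz.\tag{10}$$

A best response has $d\le d_n$ and first reaches depth $d$ at its end, since otherwise cutting it short would pay more. Let $s_0$ be the first time it reaches depth $D'=\min(d,D)$. Put
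$$R'=1-D',\qquad \omega(s)=1-\min(s,D'),\qquad\delta_1=s_0-D',\qquad\delta_2=\delta-\delta_1.$$
Then $Y=Y_1+Y_2+\int_{D'}^Drn\,dz$, where
$$Y_1=\int_0^{s_0}(\omega\psi+\Lambda/\rho-\kappa)\,ds+R'\tau\delta_1,$$
$$Y_2=\int_{s_0}^{\ell}(R'\psi+\Lambda/\rho-\kappa)\,ds+R'\big(\tau\delta_2-N(d)+N(D')\big).$$
Since $rn\ge h$ on $[D',D]$, it remains to show that $Y_1\ge\int_0^{D'}h\,dz$ and $Y_2\ge0$.

*Step 2: the outer part of the route.* Let $x(s)=|\gamma(s)|$. For $s\le s_0$, we have $x\ge\omega$ and $\Lambda=\max(\lambda,\kappa/x)$. Using $\psi\ge\kappa\rho$ and the AM–GM inequality,
$$\omega\psi+\Lambda/\rho-\kappa\ \ge\ \max\Big\{2\sqrt{\kappa\lambda\omega}-\kappa,\ \kappa\big(2\sqrt{\omega/x}-1\big)\Big\}\ \ge\ h(\omega)+\kappa\ln\omega-\kappa\ln x.$$
The depth at time $s$ is at least $(s-\delta_1)_+$. Therefore
$$\int_0^{s_0}\ln x\,ds\le\int_0^{D'}\ln(1-z)\,dz=\int_0^{s_0}\ln\omega\,ds-\delta_1\ln R'.$$
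It follows that
$$Y_1\ge\int_0^{D'}h\,dz+\delta_1\big(h(R')+\kappa\ln R'+\tau R'\big).$$
The last term is nonnegative by (8), since $h\ge\kappa$.

*Step 3: the inner part of the route.* If $d\le D$, then $Y_2=0$. So assume $d>D$, in which case $D'=D$ and $R'=R$.

In Case I, the integrand of $Y_2$ is at least $2\sqrt{\kappa\lambda R}-\kappa=Rn(D)$. Concavity gives $N(d)-N(D)\le n(D)(\ell-s_0)$, so $Y_2\ge0$.

In Case II, let $z(s)$ be the current depth and $y(s)$ the greatest depth reached so far. On $[s_0,\ell]$, the function $w=\kappa/\Lambda(y)$ is continuous and nondecreasing, with $w(s_0)=R$. We claim that, for almost every $s$,
$$\Lambda(z)/\rho-\kappa+R\tau(1-y')\ \ge\ w\,\big(n(y)y'-\psi\big).\tag{11}$$
Indeed, AM–GM gives $\Lambda(z)/\rho+w\psi\ge2\kappa\sqrt{\Lambda(z)/\Lambda(y)}$.

- If $z=y$, then (11) follows from $0\le y'\le1$ and $wn(y)\le\kappa$.
- If $z<y$, then $y'=0$ and $\Lambda(z)\ge R\Lambda(y)$. The latter holds because $\Lambda$ is nonincreasing beyond $d_0$, and is at least $\kappa=R\Lambda(d_0)$ before $d_0$. Now (11) follows from $\kappa(2\sqrt R-1)+R\tau\ge0$, which is implied by (8).

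We have $\int_{s_0}^\ell(1-y')\,ds=\delta_2$ and $\int_{s_0}^\ell n(y)y'\,ds=N(d)-N(D)$. Integrating (11), and then integrating by parts, gives
$$Y_2\ge\int_{s_0}^\ell(w-R)\big(n(y)y'-\psi\big)\,ds=\int_{s_0}^\ell\Big(N(d)-N(y(s))-\psi(\gamma|_{[s,\ell]})\Big)\,dw(s).$$
The last integrand is nonnegative. Otherwise the villager would do better to stop on first reaching depth $y(s)$. This proves (10), and hence (9).

*Step 4: matching combs.* On $[0,D)$, we have
$$\frac{\kappa}{r\theta_\lambda}=\frac{\max\{\kappa,\sqrt{\kappa\lambda r}\}}{r}\le \frac hr<n.$$
Choose $\tilde D$ just below $D$, and then a small $\epsilon$. Choose a radial profile with $z_\theta<\tilde D$ that, on $[0,\tilde D]$, is at least $(1-\epsilon)\theta_\lambda$ and within $O(\epsilon)$ of $\theta_\lambda$ in $L^1$. Then $\sigma<n$ on $[0,\tilde D]$, so Lemma 4(a) applies at depth $\tilde D$. In Case I, the resulting cost and loss exceed $E_\lambda$ and $A_\lambda$ by arbitrarily little.

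In Case II, prolong some of the routes radially. From each home, send the fraction
$$q(z)=\frac{(1-z)\,n(z)}{(1-\tilde D)\,n(\tilde D)}$$
past depth $z$ for $\tilde D\le z<d_\lambda$, and send nobody past $d_\lambda$. All these routes have zero regret. Since $\kappa\rho\le n$ at depth $\tilde D$, the choice of $q$ preserves this inequality up to $d_\lambda$. So $\phi=\psi-\kappa\rho$, formed with the new density, is again a patrol with these routes as an equilibrium.

The cost falls by $2\pi\kappa\int_{\tilde D}^{d_\lambda}q\,dz$, which tends to $2\pi\int_{d_0}^{d_\lambda}rn\,dz$ as $\tilde D\to d_0$. The loss rises by at most $2\pi\int_{\tilde D}^{d_\lambda}r\,dz$. Since $\theta_\lambda=1$ on $[d_0,d_\lambda]$, the cost and loss again exceed $E_\lambda$ and $A_\lambda$ by arbitrarily little.

*Step 5: conclusion.* Both $E_\lambda$ and $A_\lambda$ are continuous in $\lambda$, and $A_\lambda$ is strictly decreasing. For $\lambda'>\lambda$, applying (9) to the combs for $\lambda'$ gives
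$$E_{\lambda'}-E_\lambda\ge\lambda(A_\lambda-A_{\lambda'})>0.$$
At the ends of its domain, $E_\lambda$ tends to $0$ and $E_{\max}$. This gives the bijection. Inequality (9) gives $OPT(E_\lambda)\ge A_\lambda$. The combs for prices just below $\lambda$ are within budget and give the reverse inequality. This proves (a).

The budget $E_c$ corresponds to $\lambda=\kappa$. For $\lambda\le\kappa$, the band at $d_\lambda$ costs $E_\lambda$. It has an equilibrium of straight routes, in which a fraction $\min(1,rn/\kappa)$ of villagers passes each depth $z<d_\lambda$ and nobody passes $d_\lambda$. Its loss is $A_\lambda$.

For $\lambda>\kappa$, let $d>0$ solve $2\pi\beta(d)=E_\lambda$. By Proposition 1, every symmetric patrol within budget loses at least $A'=2\pi\int_0^dr\,dz$. Since $g\le\lambda r$, with strict inequality near the perimeter, (4) gives $E_\lambda+\lambda A'>E_\lambda+\lambda A_\lambda$. This proves (b). $\square$

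Line 4 of Algorithm 1 inverts $\lambda\mapsto d_\lambda$, and $A_\lambda$ is a Lipschitz function of $d_\lambda$. On a fixed instance of Theorem 1, the algorithm therefore takes $O(\log1/\epsilon)$ iterations. With enough teeth, the comb built from its output is within budget and loses at most $OPT(E)+O(\epsilon)$.

### 3.1 Confiscation and other forest shapes

Under confiscation, villagers going to different depths weigh risk differently, so no single field $\psi$ describes them all. When crowding and the budget are small, however, nearly all of them go to nearly the same depth. The regret term in Lemma 3 absorbs the difference.

For $\mu>1$, define
$$\vartheta_\mu=\min\{1,(\mu j)^{-1/2}\},\qquad \mathcal E(\mu)=\iint\Big(\frac1{\vartheta_\mu}-1\Big),\qquad\mathcal A(\mu)=\iint j\,\vartheta_\mu.$$
The function $\mathcal E$ increases continuously and strictly from 0 to $\infty$, and $\mathcal A(\mu)\to0$ as $\mu\to\infty$.

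THEOREM 2. *Fix $F,B,C,\tau$ as in Section 2, either penalty, and $\mu>1$. Then*
$$\lim_{\kappa\to0}OPT\Big(\frac{\kappa\,\mathcal E(\mu)}{S(d_n)}\Big)=\mathcal A(\mu),$$
*and combs within budget approach this limit.*

PROOF. *Lower bound.* Take any patrol within budget and any equilibrium. Put $\psi=S(d_n)\phi+\kappa\rho$, so that $\int_F\psi=O(\kappa)$. Define the shortfall of a route by
$$X(\gamma)=N(d_n)-U(\gamma)=\big(N(d_n)-N(d)\big)+\tau\delta+\kappa\rho(\gamma)+S(d)\phi(\gamma).$$
Let $\tilde X$ be the same expression with $S(d_n)$ in place of $S(d)$. This is the shortfall of the $\psi$-payoff. Each villager could take his normal segment to depth $d_n$, so $\int X\,dQ\le\iint\psi=O(\kappa)$. Call a best response *good* if $X\le\sqrt\kappa$. The other used routes have mass $O(\sqrt\kappa)$.

Any route with $\min(X,\tilde X)\le2\sqrt\kappa$ has $d=d_n+o(1)$ and $\delta=o(1)$. Hence $X=(1+o(1))\tilde X$, uniformly over such routes. If $\gamma$ is good, and $\gamma'$ has the same start and $\tilde X(\gamma')\le\tilde X(\gamma)$, then
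$$\tilde X(\gamma')\ge(1-o(1))X(\gamma')\ge(1-o(1))X(\gamma).$$
Thus $\operatorname{reg}(\gamma)\le o(1)X(\gamma)$, and the good routes have total regret $o(\kappa)$.

Put $\lambda=\mu\kappa$. Let $\Lambda=\max(\lambda,\kappa/j)$ on the collar and $\Lambda=\lambda$ elsewhere. Apply Lemma 3 with $D=d_n$. All three terms of $I$ are now nonnegative. Taking routes whose regret tends to zero shows that $J\ge0$.

A good route from $p$ satisfies $|\gamma(s)-p|\le s$ and $z(\gamma(s))\ge s-o(1)$. The only point within distance $s$ of $p$ that has depth at least $s$ is $(p,s)$. By compactness, $\gamma(s)$ is within $o(1)$ of $(p,s)$, uniformly for $s\le D'$. Also $\ell-D'=o(1)$. By AM–GM and (5),
$$J(p)+\int_\gamma(\Lambda/\rho-\kappa)\,ds\ \ge\ \int_0^{d_n}h(j(p,z))\,dz-o(\kappa)-\operatorname{reg}(\gamma).$$
For the other used routes, the left side is at least $-O(\kappa)$. Integrating as in Step 1 of Theorem 1 gives
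$$S(d_n)\int_F\phi+\lambda A\ \ge\ \iint\big(h(j)-j(\Lambda-\lambda)\big)-o(\kappa)=\kappa\mathcal E(\mu)+\lambda\mathcal A(\mu)-o(\kappa).$$
Since $\lambda=\mu\kappa$, we conclude that $A\ge\mathcal A(\mu)-o(1)$.

*Upper bound.* By approximating $\vartheta_{\mu'}$ for $\mu'$ just below $\mu$, choose a profile $\theta$ and $\epsilon>0$ such that $\iint j\theta$ is as close to $\mathcal A(\mu)$ as desired and
$$\iint\Big(\frac{1+\epsilon}{\theta}-1\Big)<\mathcal E(\mu).$$
Choose $D$ by $n(D)=K\kappa$, where $K$ is a large constant specified below. Apply Lemma 4(b), and let $\phi_1$ be the resulting patrol. We use $\phi=\phi_1/S(D)$. Its band costs $O(K\kappa(d_n-D))=o(\kappa)$, so by (6) it is eventually within budget. The prescribed routes have loss $\iint j\theta+o(1)$.

It remains to check that they are best responses under confiscation. Their payoffs equal their $\psi$-payoffs. A route with $d\ge D$ earns at most its $\psi$-payoff, so it is no improvement.

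Suppose a route $\gamma$ with $d<D$ is an improvement. The prescribed routes have shortfall $O(\kappa)$. So $\gamma$ has $\delta=O(\kappa)$ and, eventually, $d\ge z_\theta$. It spends time at most $\delta$ at depth $D$ or more, where $\phi_1\le K\kappa$. Elsewhere both $\phi_1$ and $\sigma$ are at most $c_1\kappa$. Hence $\phi_1(\gamma)\le c_2\kappa$ for small $\kappa$. Also $1-S(d)/S(D)\le c_3(D-d)$. The constants $c_1,c_2,c_3$ do not depend on $K$.

The payoff of $\gamma$ therefore exceeds its $\psi$-payoff by at most $c_2c_3\kappa(D-d)$. By Lemma 4, its regret is at least $(K-c_1)\kappa(D-d)$. Taking $K>c_1+c_2c_3$ gives a contradiction. $\square$

COROLLARY 1. *Under either penalty, $OPT(E)\to0$ as $\kappa\to0$, for every fixed $E>0$. On the disk, if $E<2\pi r_nN(d_n)/S(d_n)$, every symmetric patrol within budget loses at least a positive area that is independent of $\kappa$.*

PROOF. For each $\mu$, the budget in Theorem 2 is eventually below $E$, so $\limsup OPT(E)\le\mathcal A(\mu)$. Let $\mu\to\infty$. The second claim follows from Proposition 1. $\square$

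## 4. NUMERICAL EXAMPLE

Take the unit disk with a fixed penalty, $n(z)=1-2z$ and $\kappa=0.05$. Condition (H) holds for every $\tau$, and the natural core is 25% of the forest. The table evaluates (3) and the best band of equal cost. Its last two columns give the pristine share of the forest.

| Budget, as a share of $E_{\max}$ | $d_\lambda$ | Best band | Optimum |
|---|---|---|---|
| 0.155% (the threshold $E_c$) | 0.475 | 27.6% | 27.6% |
| 11.9% | 0.40 | 48.7% | 67.5% |
| 21.2% | 0.35 | 57.3% | 79.1% |
| 41.5% | 0.25 | 71.3% | 90.5% |

Bands are optimal here only for very small budgets. In general, $E_c=O(\kappa^2)$ whenever $n'(d_n)<0$.

The example also separates two objectives that coincide in [7]. In the second row, the band stops villagers at depth 0.30. The comb lets them reach depth 0.40, and yet it protects much more area.

## 5. CONCLUSION

When extractors choose their routes and compete for resources, patrols can steer them as well as stop them. For a circular forest with a fixed penalty and condition (H), we have found the exact division of effort between these two uses. For confiscation and for other smooth convex forests, we have proved optimality only in the limit of weak crowding and proportionally small budgets. The exact problem remains open in those settings.

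The combs approach the optimum as their teeth become numerous and thin. Our model neglects the sensing radius and, like [1, 7], counts all untouched area equally. A deployment would have to choose the number of teeth in light of the sensing radius and of ecological edge effects.
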